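\documentclass[preprint]{elsarticle}

\usepackage{amsmath,amsfonts,amssymb,amsthm}

\newtheorem{remark}{\it Remark}[section]
\newtheorem{definition}{\it Definition}[section]
\newtheorem{proposition}{\it Proposition}[section]
\newtheorem{theorem}{\it Theorem}[section]
\newtheorem{lemma}{\it Lemma}[section]
\newtheorem{corollary}{\it Corollary}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cS}{\mathcal{S}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\cof}{cof}

\begin{document}

\title{An order barrier in the discrete calculus of variations for quasiconvex lagrangians}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study discrete actions for maps from $\R^n$ to $\R^d$, $n,d\geq 2$, in which the gradient is replaced with local linear operators acting component-wise, and the integral with a quadrature having positive weights and quasi-uniform nodes. We exhibit one coercive quasiconvex lagrangian and one affine boundary condition such that, whenever the discrete gradients are accurate to second order, the discrete minima stay below the classical minimum by a fixed amount as the mesh is refined. This barrier is sharp. It applies to Lagrange finite elements of degree at least two on quasi-uniform meshes, with any fixed positive quadrature rule. We also determine which real finite difference operators, used alone, give the right minimum under affine boundary conditions for all quadratic quasiconvex, all polyconvex, or all quasiconvex lagrangians.
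\end{abstract}

\maketitle

\section{Introduction}

The convergence of discretized variational problems has been studied along two main lines. The first one belongs to numerical analysis. For elliptic quadratic actions, finite elements of any degree keep their convergence when the integral is replaced with a fixed and sufficiently accurate quadrature rule \cite{Cia}, and many non-conforming methods have been analysed for convex actions \cite{BO,DEGGH}. For vector valued maps, however, the natural hypothesis is Morrey's quasiconvexity \cite{Mor,Dac}. At this level of generality, the convergence results known to us for methods of high order, such as \cite{GKMV}, suppose that the lagrangian is integrated exactly, which a computation cannot do in general. The second line is the $\Gamma$-convergence of lattice energies \cite{AC,Bra}. It provides a limit density through a cell formula. Whether this density is the expected one is the problem of the Cauchy-Born rule, which has been studied for particular models in \cite{FT,CDKM}.

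Ryckelynck and Smoch \cite{RS} take the discretization itself as the unknown. In one independent variable, they replace the derivative in the action with an arbitrary finite difference operator $\Box_\varepsilon$. They prove that the discrete Euler-Lagrange equations converge to the classical ones, for all quadratic lagrangians, exactly when $\Box_\varepsilon$ is exact on affine functions. In this paper we ask the corresponding question for the least action of multiple integrals. For which operators $\Box_j$ and weights $w_j$ do the minima of
\begin{equation}
\cA_\varepsilon(u)=\sum_j w_j\,\cL(\Box_j u)
\quad\mbox{converge to those of}\quad
\cA(u)=\int_\Omega\cL(\nabla u)\,dx,
\label{actions}
\end{equation}
for every quasiconvex lagrangian $\cL$? Here $u$ maps $\Omega\subset\R^n$ into $\R^d$, with $n,d\geq2$.

Our main result, Theorem \ref{main}, is an order barrier, comparable to Godunov's theorem on monotone schemes \cite{God}. Suppose that the operators $\Box_j$ are linear and local and act component-wise, that the weights are positive, and that the nodes are quasi-uniform. If $\Box_ju$ approximates $\nabla u$ to second order, then the minima do not converge to the classical minimum. A single explicit lagrangian $\cL_0$ and a single affine boundary condition defeat all these schemes. No periodicity of the mesh is needed, and neither a more accurate fixed quadrature rule nor a stabilization of the same order and of fixed strength restores convergence. The barrier is sharp, since piecewise affine elements are of first order and converge. It does not exist for quadratic or polyconvex lagrangians.

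The mechanism is the following. The lagrangian $\cL_0$, which is built on an example of \v{S}ver\'ak \cite{Sve}, has smooth minimizers whose stress jumps across a sphere. A quadrature cannot keep such a stress in equilibrium. If the sphere has a radius of $R$ mesh cells, one may therefore lower the discrete action by an amount of order $R^{n-2}$, in mesh units. Sampling the minimizer with gradients of order $r$ costs only $O(R^{n-2r})$, on average over the position of the sphere. For $r=2$ the gain prevails.

In Section 2, we define the schemes and the notion of convergence. In Section 3, we construct $\cL_0$ and the minimizers just mentioned. In Section 4, we treat the direct analog of the framework of \cite{RS}, with one real difference operator of any order, and give a complete classification for affine boundary conditions. In Section 5, we show that multilinear elements with Gauss quadrature also fail for $\cL_0$, although they are only of first order. In Section 6, we prove the order barrier and discuss its hypotheses.

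\section{Notation and framework}

The integers $n\geq2$ and $d\geq2$ and a bounded Lipschitz domain $\Omega\subset\R^n$ are fixed. Matrices carry the inner product $F:G=\tr(F^{\mathsf T}G)$ and the associated norm. We write $s^+=\max(s,0)$ and $x'=(x_1,x_2)$, and $\nabla'$ is the gradient with respect to $x'$. The upper left $2\times2$ block of $F\in\R^{d\times n}$ is denoted by $F'$. We identify $\R^2$ with $\R^2\times\{0\}\subset\R^d$, and $A_0\in\R^{d\times n}$ is the matrix of $x\mapsto x'$.

\begin{definition}
A continuous lagrangian $\cL:\R^{d\times n}\to\R$ is quasiconvex if $\int_\Omega\cL(A+\nabla\varphi)\,dx\geq|\Omega|\,\cL(A)$ for all $A\in\R^{d\times n}$ and $\varphi\in C_c^\infty(\Omega,\R^d)$. It is polyconvex if it is a finite convex function of the minors of its argument.
\end{definition}

Thus $\cL$ is quasiconvex when, for each affine boundary condition $Ax$, the least action is $|\Omega|\,\cL(A)$. Polyconvex lagrangians are quasiconvex, and a quadratic form is quasiconvex if and only if it is nonnegative on matrices of rank one \cite{Dac}.

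\begin{definition}
Let $K\geq1$ and $\eta\geq0$. A scheme of the class $\cO_{K,\eta}$ consists, for each $\varepsilon$ in a set of positive numbers accumulating at $0$, of a finite family of nodes $q_j\in\overline\Omega$, weights $w_j$ and linear maps $\Box_j:C^\infty(\R^n)\to\R^n$ with the following properties.
\begin{enumerate}
\item[(H1)] We have $0<w_j\leq K\varepsilon^n$, and $\sum_jw_j\to|\Omega|$ as $\varepsilon\to0$. Each ball of radius $\varepsilon$ contains $q_j$ for at most $K$ indices $j$.
\item[(H2)] Each ball of radius $K\varepsilon$ included in $\Omega$ contains a node $q_j$ such that $w_j\geq\varepsilon^n/K$.
\item[(H3)] With $|u|_{r,j}=\sup_{B(q_j,K\varepsilon)}|\nabla^ru|$, we have for all $u$ and $j$
\[
|\Box_ju-\nabla u(q_j)|\leq\eta\,\varepsilon\,|u|_{2,j}+K\varepsilon^2|u|_{3,j}.
\]
\end{enumerate}
The scheme is of second order if it belongs to $\cO_{K,0}$ for some $K$. For a vector valued map $u$, the rows of the matrix $\Box_ju$ are obtained by applying $\Box_j$ to the components of $u$. The discrete action $\cA_\varepsilon$ is given by (\ref{actions}).
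\end{definition}

By (H3), the operator $\Box_j$ is exact on affine functions, depends only on the restriction of $u$ to $B(q_j,K\varepsilon)$, and is continuous for the $C^3$ norm on this ball.

\begin{definition}
A map $u=Ax+\varphi$ is admissible if $\varphi\in C_c^\infty(\Omega,\R^d)$ vanishes within the distance $2K\varepsilon$ of $\partial\Omega$. We denote by $m_\varepsilon(\cL,A)$ the infimum of $\cA_\varepsilon$ over these maps. The scheme converges on affine data for the quasiconvex lagrangian $\cL$ if
\[
\lim_{\varepsilon\to0}m_\varepsilon(\cL,A)=|\Omega|\,\cL(A)\quad\mbox{for all }A\in\R^{d\times n}.
\]
\end{definition}

The choice $\varphi=0$ shows that only the lower bound is in question. The usual ways of imposing a Dirichlet condition allow at least the samples of our admissible maps. They can only lower the infimum, so the negative results below apply to them as well.

\begin{remark}\rm
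Suppose that $\Box_ju=\nabla u(q_j)$ for all polynomials of degree at most two, and that $|\Box_ju|\leq C\varepsilon^{-1}\sup_{B(q_j,C\varepsilon)}|u|$. Then Taylor's formula gives (H3) with $\eta=0$. In particular, schemes of higher order are of second order in our sense. Centered differences are a first example. Finite elements are another one. Let $I_\varepsilon$ be the Lagrange interpolation operator for the element $P_k$ on quasi-uniform simplicial meshes of a polyhedron, or for the element $Q_k$ on uniform grids of a cube. A fixed quadrature rule with positive weights, exact on constants, provides nodes and weights on each element, and we put $\Box_ju=\nabla(I_\varepsilon u)(q_j)$, computed in that element. This scheme is of second order as soon as $k\geq2$.
\label{examples}
\end{remark}

\begin{remark}\rm
For $P_1$ the scheme belongs to some $\cO_{K,\eta}$, and $\cA_\varepsilon(u)=\cA(I_\varepsilon u)$. Hence $m_\varepsilon(\cL,A)=|\Omega|\,\cL(A)$ for every quasiconvex $\cL$.
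\label{P1}
\end{remark}

\section{A quasiconvex lagrangian and its minimizers}

For $F\in\R^{2\times2}$, let $F^s$ be the symmetric part of $F$, let $\lambda_1,\lambda_2$ be the eigenvalues of $F^s$, and let $\omega(F)=\frac12(F_{21}-F_{12})$. Then $\det F=\det F^s+\omega(F)^2$. We set
\begin{equation}
W(F)=\lambda_1^+\lambda_2^++\omega(F)^2=
\begin{cases}
\det F&\mbox{if $F^s$ is positive definite,}\\
\omega(F)^2&\mbox{otherwise.}
\end{cases}
\label{W}
\end{equation}
This function is locally Lipschitz and positively homogeneous of degree two. Moreover $W\geq\omega^2$, and
\begin{equation}
W(F)=\max(\det F,\omega(F)^2)\ \mbox{ if }\tr F\geq0,\qquad
\det F\leq\omega(F)^2\ \mbox{ if }\tr F=0.
\label{Wprop}
\end{equation}

On symmetric matrices, $W$ is one of the functions which \v{S}ver\'ak \cite{Sve} proved to be quasiconvex with respect to Hessians. Discrete gradients are not symmetric, so we need the inequality for all gradients. The proof below uses an obstacle problem, that is, a partial balayage \cite{GS}. This device is borrowed from potential theory and harmonic analysis, where it has served to prove weak type bounds for Riesz transforms, and we claim no priority for the lemma.

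\begin{lemma}
The function $W$ is quasiconvex on $\R^{2\times2}$.
\label{qc}
\end{lemma}

\begin{proof}
It suffices to prove $\int W(\nabla v)\geq W(A)$ when $v-Ax$ is smooth and $\Z^2$-periodic, the integrals being taken over $\mathbb T^2=\R^2/\Z^2$. If $A^s$ is not positive definite, then $W(A)=\omega(A)^2\leq\int\omega(\nabla v)^2\leq\int W(\nabla v)$.

Suppose that $A^s$ is positive definite. The function $f=\operatorname{div}v$ has the positive mean $\tr A$. By Poincar\'e's inequality, the functional $\int(\frac12|\nabla z|^2+fz)$ is coercive on the cone $\{z\in H^1(\mathbb T^2):z\geq0\}$. It has a minimizer $z$, and for all $y$ in this cone
\begin{equation}
\int\nabla z\cdot\nabla(y-z)+f(y-z)\geq0.
\label{VI}
\end{equation}
We take $y=z(\cdot+h)$ and $y=z(\cdot-h)$ and add the two inequalities. This gives
\[
\int|\nabla z(\cdot+h)-\nabla z|^2\leq\int\big(f(\cdot+h)+f(\cdot-h)-2f\big)z\leq C|h|^2,
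\]
so that $z\in H^2$. Now (\ref{VI}) shows that $f-\Delta z\geq0$ and, with $y=0$ and $y=2z$, that $z(f-\Delta z)=0$ almost everywhere.

Put $V=v-\nabla z$. Then $\omega(\nabla V)=\omega(\nabla v)$ and $\tr\nabla V=f-\Delta z\geq0$. Almost everywhere on $\{z=0\}$ we have $\nabla^2z=0$, hence $\nabla V=\nabla v$, and (\ref{Wprop}) gives $\det\nabla V\leq W(\nabla v)$. Almost everywhere on $\{z>0\}$ we have $\tr\nabla V=0$, hence $\det\nabla V\leq\omega(\nabla v)^2\leq W(\nabla v)$. Since $V-Ax\in H^1(\mathbb T^2,\R^2)$, we conclude that
\[
W(A)=\det A=\int\det\nabla V\leq\int W(\nabla v).\qedhere
\]
\end{proof}

The lagrangian used throughout the paper is
\begin{equation}
\cL_0(F)=W(F')+\big((|F|-10)^+\big)^2,\qquad F\in\R^{d\times n}.
\label{L0}
\end{equation}
Its first term is quasiconvex, by Lemma \ref{qc} applied on each plane parallel to the first two axes. Its second term is convex and serves only to make it coercive. Thus $\cL_0$ is quasiconvex, $\frac12|F|^2-100\leq\cL_0(F)\leq2|F|^2$, and $\cL_0(A_0)=1$.

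Let us fix $\theta\in C^\infty([0,\infty))$ such that $0\leq\theta'\leq1$, $\theta(r)=r-1$ for $r\leq3/2$, and $\theta(r)=1$ for $r\geq4$. We define $U:\R^n\to\R^2$ by
\begin{equation}
U(x)=\theta(|x|^2)\,x',\qquad\mbox{so that}\qquad
\nabla'U=\theta(|x|^2)I+2\theta'(|x|^2)\,x'\otimes x'.
\label{U}
\end{equation}
We have $|\nabla U|\leq8+\sqrt2<10$. We may write $U=x'+\nabla'\chi$, where the function $\chi(x)=\frac12\int_4^{|x|^2}(\theta(r)-1)\,dr$ is smooth and vanishes for $|x|\geq2$. The matrix $\nabla'U$ is symmetric, and its least eigenvalue $\theta(|x|^2)$ changes sign on the unit sphere.

The next lemma says that $U$ has the same action as the affine map $x'$, and that it is stationary under perturbation by the \emph{transpose} of a gradient.

\begin{lemma}
Let $v\in C^\infty(\R^n,\R^2)$ vanish outside $B(0,3)$ and satisfy $|\nabla'v|\leq e$, where $0\leq e\leq1/4$. Then, with a constant $C$ depending only on $n$,
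\[
\Big|\int_{\R^n}\Big(W\big(\nabla'U+(\nabla'v)^{\mathsf T}\big)-1\Big)dx\Big|\leq Ce^2.
\]
\label{hat}
\end{lemma}

\begin{proof}
The map $U_+=\theta(|x|^2)^+x'$ is Lipschitz. It vanishes in the unit ball and equals $U$ outside. Hence $W(\nabla'U)=\det\nabla'U_+$ almost everywhere. Since $U_+-x'$ has compact support, integration in $x'$ gives $\int(W(\nabla'U)-1)\,dx=0$.

Let $\Sigma=\cof\nabla'U_+$ and $E=(\nabla'v)^{\mathsf T}$. The rows of $\Sigma$ are divergence free with respect to $x'$, and $\Sigma$ is symmetric. Therefore $\int\Sigma:E=\int\Sigma:\nabla'v=0$. It remains to integrate
\[
\rho=W(\nabla'U+E)-W(\nabla'U)-\Sigma:E
\]
over $B(0,3)$. Where $\theta(|x|^2)>e$, the symmetric part of $\nabla'U+E$ is positive definite and $\rho=\det E$. Where $\theta(|x|^2)<-e$, it is not positive definite and $\rho=\omega(E)^2$. The remaining set $\{||x|^2-1|\leq e\}$ has measure at most $Ce$, and $|\rho|\leq Ce$ there.
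\end{proof}

\section{Discrete actions with a single operator $\Box_\varepsilon$}

In this section the nodes are the points of $\varepsilon\Z^n\cap\Omega$, all the weights are equal to $\varepsilon^n$, and the same operator
\begin{equation}
\Box_\varepsilon u(x)=\frac1\varepsilon\sum_{\ell\in\Z^n}\gamma_\ell\,u(x+\varepsilon\ell)
\label{box}
\end{equation}
is used at each node. The coefficients $\gamma_\ell\in\R^n$ do not depend on $\varepsilon$, and only finitely many of them are nonzero. We assume that $\Box_\varepsilon$ is exact on affine functions, as in \cite{RS}. This defines a scheme of the class $\cO_{K,\eta}$ for $K$ and $\eta$ large enough. We write $\Box$ for the operator with $\varepsilon=1$, and $D_1,\ldots,D_n$ for its components. Its symbol satisfies
\[
c(\xi)=\sum_\ell\gamma_\ell e^{i\ell\cdot\xi}=i\xi+O(|\xi|^2),
\]
so the functions $c_1,\ldots,c_n$ are linearly independent. Integrals in $\xi$ are taken with respect to the normalized measure of $(\R/2\pi\Z)^n$.

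\begin{lemma}
The scheme (\ref{box}) converges on affine data for $\cL$ if and only if, for all $A$ and all finitely supported $\varphi:\Z^n\to\R^d$,
\begin{equation}
\sum_{x\in\Z^n}\big(\cL(A+\Box\varphi(x))-\cL(A)\big)\geq0.
\label{lattice}
\end{equation}
\end{lemma}

\begin{proof}
If (\ref{lattice}) holds, then $Ax$ minimizes $\cA_\varepsilon$ among admissible maps. If the sum is negative for some $\varphi$, we place in $\Omega$ well separated translates of $\varepsilon\varphi(\cdot/\varepsilon)$, in a number proportional to $\varepsilon^{-n}$, and interpolate these grid values smoothly. Each translate lowers the action by the same multiple of $\varepsilon^n$.
\end{proof}

The relevant condition is
\begin{equation}
\Im\big(c_\alpha(\xi)\overline{c_\beta(\xi)}\big)=0\quad\mbox{for all }\xi\in\R^n\mbox{ and }1\leq\alpha,\beta\leq n.
\label{real}
\end{equation}
It means that each $c(\xi)$ is a complex multiple of a real vector. Centered differences satisfy it, and forward differences do not.

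\begin{theorem}
Let $n,d\geq2$, and let the real operator (\ref{box}) be exact on affine functions.
\begin{enumerate}
\item[(a)] The scheme converges on affine data for all quasiconvex quadratic forms if and only if (\ref{real}) holds.
\item[(b)] It does so for all polyconvex lagrangians if and only if (\ref{real}) holds and $\min(n,d)=2$.
\item[(c)] It never does so for $\cL_0$.
\end{enumerate}
\label{single}
\end{theorem}

\begin{proof}
For finitely supported functions we have $\sum_x\Box\varphi=0$ and, by Parseval's formula,
\begin{equation}
\sum_x(D_\alpha\varphi_1D_\beta\varphi_2-D_\beta\varphi_1D_\alpha\varphi_2)=2i\int\Im(c_\alpha\overline{c_\beta})\,\hat\varphi_1\overline{\hat\varphi_2}\,d\xi.
\label{minor}
\end{equation}
Hence (\ref{real}) is equivalent to equality in (\ref{lattice}) for all minors of order two.

$(a)$. These minors and their opposites are quasiconvex, so (\ref{real}) is necessary. Conversely, under (\ref{real}) the real and imaginary parts of $\hat\varphi\otimes c$ have rank at most one. Parseval's formula then gives (\ref{lattice}), as in the classical argument for quadratic forms \cite{Dac}.

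$(b)$. A finite convex function has a supporting affine function at each point. So (\ref{lattice}) holds for all polyconvex lagrangians if and only if it is an equality for all minors. This settles the case $\min(n,d)=2$.

Let $n,d\geq3$, and suppose that equality holds for all minors. Put $\tilde c=(c_1,c_2,c_3)$. With $A=0$, the upper left minor of order three gives a vanishing trilinear form in $\varphi_1,\varphi_2,\varphi_3$, whose symbol is $\det(\tilde c(\xi),\tilde c(\zeta),\tilde c(-\xi-\zeta))$. By (\ref{real}), the vectors $\tilde c(\xi)$ and $\tilde c(-\xi)=\overline{\tilde c(\xi)}$ span the same subspace. Thus
\begin{equation}
\det\big(\tilde c(\xi),\tilde c(\zeta),\tilde c(\xi+\zeta)\big)=0\quad\mbox{for all }\xi,\zeta.
\label{leibniz}
\end{equation}
For almost every pair $(\xi,\zeta)$, the sequence $(\xi+k\zeta)_{k\geq0}$ is dense in the torus, and $\tilde c(\xi+k\zeta)$ and $\tilde c(\zeta)$ are independent for every $k$. By (\ref{leibniz}) and induction, all the vectors $\tilde c(\xi+k\zeta)$ lie in the plane spanned by $\tilde c(\xi)$ and $\tilde c(\zeta)$. By density, so do all the values of $\tilde c$. This contradicts the independence of $c_1,c_2,c_3$.

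$(c)$. Near $A_0$ we have $\cL_0(F)=\det F'$. If $\Im(c_1\overline{c_2})$ does not vanish identically, then (\ref{minor}) provides a small $\varphi$ violating (\ref{lattice}) at $A_0$.

Otherwise, for almost all $\xi$, the vector $c'(\xi)=(c_1(\xi),c_2(\xi))$ is a nonzero multiple of a real unit vector $\nu(\xi)$, and $\nu(-\xi)=\pm\nu(\xi)$. Each direction is taken by $\nu$ on a null set only, since $c_1$ and $c_2$ are independent trigonometric polynomials. We normalize the distribution of $\nu$ by its conformal barycenter \cite{DE}. That is, we minimize $\int\log(\nu\cdot B\nu)\,d\xi$ over the positive definite symmetric $2\times2$ matrices $B$ of determinant one.

By compactness, there is $\delta>0$ such that $\{|b\cdot\nu|<\delta\}$ has measure at most $1/4$ for every unit vector $b$. When the largest eigenvalue $\lambda$ of $B$ is large, the integral is thus at least $\frac34\log(\lambda\delta^2)-\frac14\log\lambda$, which tends to infinity. So a minimizer $B$ exists. Define
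\[
H(x)=\int\frac{\nu\otimes\nu}{\nu\cdot B\nu}\,e^{ix\cdot\xi}\,d\xi,\qquad\tilde H=B^{1/2}HB^{1/2}.
\]
These matrices are real and symmetric, and are even in $x\in\Z^n$. The Fourier transform of $\tilde H$ is an orthogonal projection of rank one. Hence $\tr\tilde H(0)=1$, $\tr\tilde H(x)=0$ for $x\neq0$, and $\sum_x|\tilde H(x)|^2=1$. The stationarity of $B$ says that $H(0)$ is a multiple of $B^{-1}$, so that $\tilde H(0)=I/2$. By evenness, $|\tilde H(x)|^2\leq1/4$ for $x\neq0$, and the eigenvalues of $\tilde H(x)$ then have modulus at most $1/\sqrt8$.

Since $2<\frac52<\sqrt8$, the matrix $B^{-1}-\frac52H(x)$ is negative definite at $x=0$ and uniformly positive definite elsewhere. Each row of the Fourier transform of $H$ has the form $a(\xi)c'(\xi)$ with $a\in L^2(|c'|^2d\xi)$, and trigonometric polynomials are dense in this space. Taking real parts, we can therefore approximate $-\frac52H$ in $\ell^2$, and thus uniformly, by $(\Box\varphi)'$ with $\varphi:\Z^n\to\R^2$ finitely supported.

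For a close enough approximation, the symmetric part of $F(x)=B^{-1}+(\Box\varphi(x))'$ is negative definite at $0$ and positive definite elsewhere. By (\ref{W}) and (\ref{minor}),
\begin{align*}
\sum_x\big(W(F(x))-W(B^{-1})\big)&=\sum_x\big(\det F(x)-\det B^{-1}\big)-\det F(0)^s\\
&=-\det F(0)^s<0.
\end{align*}
We complete $B^{-1}$ with zeros into a matrix $A\in\R^{d\times n}$, and multiply $A$ and $\varphi$ by a small positive number, so that the second term of (\ref{L0}) vanishes. Then (\ref{lattice}) fails for $\cL_0$.
\end{proof}

\begin{remark}\rm
The Leibniz formula for $\Box$ would read $c(\xi+\zeta)=c(\xi)+c(\zeta)$, and (\ref{leibniz}) is a weak form of it. As observed in \cite{RS}, no Leibniz formula is needed to obtain the discrete equations of motion. Part $(b)$ shows that its absence does affect the least action when $n,d\geq3$.
\end{remark}

\section{Multilinear elements with interior quadrature nodes}

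The element $Q_1$ with the usual Gauss rule uses several operators per cell and is not of second order. It is thus covered neither by Theorem \ref{single} nor by Remark \ref{examples}. We treat it by collapsing one cell to a point, an idea suggested by the zero-one law for quasiregular Young measures in \cite{AF}.

\begin{proposition}
Let $n,d\geq2$, and consider the element $Q_1$ on uniform grids of a cube $\Omega$. Suppose that the quadrature rule is fixed, has positive weights, is exact on affine functions, and has all its nodes in the interior of the cell. Then $\limsup_{\varepsilon\to0}m_\varepsilon(\cL_0,A_0)<|\Omega|$.
\label{Q1}
\end{proposition}

\begin{proof}
We first work on the unit grid. Let $f,g,k$ be continuous functions on $\R$, affine between consecutive integers, defined as follows. The derivative $f'$ is $3$-periodic and equals $0$ on $]0,1[$ and $1$ on $]1,3[$. The function $g$ is $3$-periodic, with $g(0)=g(1)=0$ and $g(2)=1$. Finally $k(s)=s-\frac32f(s)$, which is $3$-periodic. For $b>0$, the map $v$ with components
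\[
v_1=f(x_1)+b\,k(x_1)g(x_2),\qquad v_2=f(x_2)+b\,k(x_2)g(x_1)
\]
belongs to the finite element space, and $v-\frac23x'$ is periodic.

For $x'\in\,]0,1[^2$ we have $\nabla'v=0$, and for $x'\in\,]1,3[^2$ we have $\nabla'v=I+O(b)$. For $x'\in\,]0,1[\times]1,3[$,
\[
\nabla'v=\begin{pmatrix}b\,g(x_2)&O(b)\\0&1\end{pmatrix},\qquad g(x_2)>0,
\]
and the remaining case is symmetric. Modulo translations there are finitely many nodes, all interior to cells. So we may fix $b$ small enough that $(\nabla'v)^s$ is positive definite at every node with $x'\notin\,]0,1[^2+3\Z^2$. This remains true for $\tilde v=v-\delta x'$ if $\delta>0$ is small.

At these nodes $W(\nabla'\tilde v)=\det\nabla'\tilde v$. At the other ones, which occupy one cell in nine, $\nabla'\tilde v=-\delta I$ and $W(\nabla'\tilde v)=\det\nabla'\tilde v-\delta^2$. The Jacobian of a bilinear map of the plane is affine, so the rule integrates it exactly. The discrete mean of $W(\nabla'\tilde v)$ is therefore $\mu^2-\delta^2/9$, where $\mu=\frac23-\delta$.

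For small $b$ and $\delta$, the map $\tilde v/\mu$ has a gradient bounded by $10$, with mean $A_0$. We rescale its periodic part to the grid of step $\varepsilon$ and replace its nodal values with $0$ within the distance $3K\varepsilon$ of $\partial\Omega$. This changes the action by $O(\varepsilon)$, and the resulting nodal values are those of an admissible map. Hence the upper limit is at most $(1-\delta^2/(9\mu^2))|\Omega|$.
\end{proof}

\section{The order barrier}

We now consider general schemes. We begin with a lemma which expresses that a finite quadrature cannot balance a stress having a tangential jump.

For $\nu\in S^{n-1}$ we put $\tau=(-\nu_2,\nu_1)\in\R^2$, and we let $\Gamma=\{\nu\in S^{n-1}:|\nu'|\geq1/2\}$. Given $K\geq1$ and an integer $M\geq1$, let $\mathcal D$ be the set of the families $(w_j,y_j,p_j)_{1\leq j\leq M}$ in $\R\times\R^n\times\R^2$ such that
\begin{gather*}
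0\leq w_j\leq K,\quad|y_j|\leq5K,\quad|p_j|\leq M,\quad w_1\geq1/K,\quad|y_1|\leq K,\\
p_j=(1,0)\ \mbox{ whenever }|y_j|<2K.
\end{gather*}
This set is compact. With each family we associate
\begin{equation}
\begin{split}
\Phi(\nu,s,t)&=\sum_jw_j\,(s+\nu\cdot y_j+t\,\tau\cdot p_j)^+,\\
G(\nu,s)&=\Phi(\nu,s,0)-\min_{|t|\leq1}\Phi(\nu,s,t)\geq0.
\end{split}
\label{Phi}
\end{equation}

\begin{lemma}
There is $c_1>0$, depending only on $n,K,M$, such that for every family in $\mathcal D$
\[
\int_\Gamma\int_{-2K}^{2K}G(\nu,s)\,ds\,d\nu\geq c_1.
\]
\label{gain}
\end{lemma}

\begin{proof}
The function $G$ is jointly continuous in $\nu$, $s$ and the family. By compactness, it is enough to find for each family one point of the domain of integration where $G>0$. Choose $\nu$ in the interior of $\Gamma$ such that $\nu_2\neq0$, and such that $\nu\cdot y_j\neq\nu\cdot y_1$ whenever $y_j\neq y_1$. If $s$ is none of the numbers $-\nu\cdot y_j$, then $\Phi$ is differentiable in $t$ at $0$, and
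\[
\partial_t\Phi(\nu,s,0)=\sum_{s+\nu\cdot y_j>0}w_j\,\tau\cdot p_j.
\]
At $s=-\nu\cdot y_1\in[-K,K]$, this expression jumps by $-\nu_2\sum_{y_j=y_1}w_j\neq0$. It is thus nonzero on at least one side of this point. There $t=0$ is not a minimum, and $G>0$.
\end{proof}

Many methods add to the action a local quadratic stabilization, such as a penalty on jumps. To take it into account we put
\[
\cS_\varepsilon(u)=K\varepsilon^{n+4}\sum_j|u|_{3,j}^2.
\]
For $K$ large enough, this bounds any term $\sum_jw_j|r_ju|^2$ in which the linear maps $r_j$ vanish on polynomials of degree at most two and satisfy $|r_ju|\leq C\varepsilon^{-1}\sup_{B(q_j,C\varepsilon)}|u|$. We can now state the main result.

\begin{theorem}
Let $n,d\geq2$ and $K\geq1$. There exist $\eta_0>0$ and $\kappa>0$, depending only on $n$ and $K$, with the following property. For every scheme of the class $\cO_{K,\eta_0}$ there are admissible maps $u_\varepsilon$, converging uniformly to $A_0x$, such that $|\Box_ju_\varepsilon|\leq10$ for all $j$ and, for the lagrangian $\cL_0$,
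\begin{equation}
\limsup_{\varepsilon\to0}\big(\cA_\varepsilon(u_\varepsilon)+\cS_\varepsilon(u_\varepsilon)\big)\leq(1-\kappa)|\Omega|.
\label{gap}
\end{equation}
The classical minimum is $|\Omega|$. In particular, no scheme of second order converges on affine data for $\cL_0$.
\label{main}
\end{theorem}

\begin{proof}
Let $R$ be a large number, to be fixed in terms of $n$ and $K$, and put $\eta_0=1/R$ and $L=R^4$. The constants $C$, $c_2$, $M$ and those implied in $O(\cdot)$ depend only on $n$ and $K$.

We replace $u$ with $\varepsilon^{-1}u(\varepsilon\,\cdot)$, $q_j$ with $q_j/\varepsilon$, and $w_j$ with $w_j/\varepsilon^n$. This divides $\cA_\varepsilon$ and $\cS_\varepsilon$ by $\varepsilon^n$, and allows us to take $\varepsilon=1$ in the first three steps. Let $Q$ be a cube of side $L$ such that the concentric cube $2Q$ of side $2L$ lies in the rescaled domain.

\medskip\noindent\emph{Step 1. The average cost of sampling $U$.}
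For $a\in\R^n$, set
\[
\chi_a(y)=R^2\chi\Big(\frac{y-a}R\Big),\qquad
U_a(y)=y'+\nabla'\chi_a(y)=a'+R\,U\Big(\frac{y-a}R\Big).
\]
We have $|\nabla^2U_a|\leq C/R$ and $|\nabla^3U_a|\leq C/R^2$. Since $\eta_0=1/R$, hypothesis (H3) gives
\begin{equation}
\Box_jU_a=\nabla U\Big(\frac{q_j-a}R\Big)+O(R^{-2}).
\label{sample}
\end{equation}
Fix $j$, and use $x=(q_j-a)/R$ as a variable in place of $a$. For $\beta=1,2$, define
\[
v_\beta(x)=\frac1R\big(\Box_j\chi_a-\nabla\chi_a(q_j)\big)_\beta.
\]
The map $v$ is smooth and vanishes outside $B(0,3)$. The derivative of $\chi_a$ with respect to $x_\alpha$ is $R\,\partial_\alpha\chi_a$, and $\Box_j$ is linear and continuous. Hence, for $\alpha,\beta\in\{1,2\}$,
\[
\partial_\alpha v_\beta(x)=\big(\Box_j\partial_\alpha\chi_a-\nabla\partial_\alpha\chi_a(q_j)\big)_\beta.
\]
As $\Box_j$ acts component-wise, this means that
\[
(\Box_jU_a)'=\nabla'U(x)+(\nabla'v(x))^{\mathsf T}.
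\]
By (\ref{sample}), Lemma \ref{hat} applies with $e=CR^{-2}$ and yields
\begin{equation}
\Big|\int_{\R^n}\big(W((\Box_jU_a)')-1\big)\,da\Big|\leq CR^{n-4}.
\label{onenode}
\end{equation}

Let $T(a)=\sum_jw_j\big(W((\Box_jU_a)')-1\big)$. Each term is bounded by $C$ and vanishes for $|a-q_j|\geq3R$. There are at most $CL^n$ indices with $B(q_j,3R)\subset Q$, and we use (\ref{onenode}) for them. The other indices which contribute on $Q$ have nodes within the distance $3R$ of $\partial Q$. Their number is at most $CRL^{n-1}$, and each of them contributes at most $CR^n$ to the integral. Therefore
\begin{equation}
\frac1{L^n}\int_QT(a)\,da\leq CR^{n-4}+C\frac{R^{n+1}}L\leq CR^{n-3}.
\label{cost}
\end{equation}

\medskip\noindent\emph{Step 2. The gain along the sphere.}
Fix $\phi\in C_c^\infty(B(0,4K))$ which coincides with the first coordinate function on $B(0,3K)$. Let $Z=11K\Z^n$. For $z\in Z$, the sets $J_z=\{j:|q_j-z|\leq5K\}$ are pairwise disjoint, and $\Box_j\phi(\cdot-z)=0$ for $j\notin J_z$. For $j\in J_z$ we put
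\[
y_j=q_j-z,\qquad p_j=\big(\Box_j\phi(\cdot-z)\big)'\in\R^2.
\]
Suppose that $z$ is within the distance $2R$ of $Q$. By (H1)--(H3), the family $(w_j,y_j,p_j)_{j\in J_z}$, reordered and completed with terms of zero weight, belongs to $\mathcal D$ for a suitable $M$. We denote the corresponding functions (\ref{Phi}) by $\Phi_z$ and $G_z$.

For $a\in Q$, let $Z(a)$ be the set of the points $z\in Z$ of the form
\begin{equation}
z=a+(R+s)\nu,\qquad\nu\in\Gamma,\quad|s|\leq2K.
\label{polar}
\end{equation}
It has at most $CR^{n-1}$ elements. Take $z\in Z(a)$ and $|t|\leq1$, and add to $U_a$ the map $\frac{2t}R\phi(\cdot-z)\,\tau$. For $j\in J_z$, the block $(\Box_jU_a)'$ becomes, by (\ref{U}) and (\ref{sample}),
\[
F_j(t)=hI+2x'\otimes x'+\frac{2t}R\,\tau\otimes p_j+O(R^{-2}),
\]
where
\[
x=\frac{q_j-a}R=\nu+\frac{s\nu+y_j}R,\qquad h=|x|^2-1=\frac2R(s+\nu\cdot y_j)+O(R^{-2}).
\]
We have $\tr F_j(t)=2|\nu'|^2+O(R^{-1})>0$ and $\omega(F_j(t))=O(R^{-1})$. So (\ref{Wprop}) gives $W(F_j(t))=(\det F_j(t))^++O(R^{-2})$. Furthermore
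\begin{align*}
\det(hI+2x'\otimes x')&=h\,(h+2|x'|^2),\\
\cof(hI+2x'\otimes x')&=2\,\tau\otimes\tau+O(R^{-1}).
\end{align*}
Since $|\tau|=|\nu'|$, we obtain
\[
W(F_j(t))=\frac{4|\nu'|^2}R\,(s+\nu\cdot y_j+t\,\tau\cdot p_j)^++O(R^{-2}).
\]
Let $t_z$ minimize $\Phi_z(\nu,s,\cdot)$ on $[-1,1]$. As $4|\nu'|^2\geq1$, we get
\[
\sum_{j\in J_z}w_j\big(W(F_j(t_z))-W(F_j(0))\big)\leq-\frac1RG_z(\nu,s)+CR^{-2}.
\]

We make these modifications for all $z\in Z(a)$ and call the resulting map $V_a$. For large $R$, it equals $A_0y$ outside $B(a,2R)$, and $|\Box_jV_a|\leq8+\sqrt2+C/R\leq10$. Thus $\cL_0(\Box_jV_a)=W((\Box_jV_a)')$. We also have
\[
\sum_j|V_a|_{3,j}^2\leq CR^nR^{-4}+CR^{n-1}R^{-2}\leq CR^{n-3}.
\]
The sets $J_z$ being disjoint, the quantity
\[
\mathcal E(a)=\sum_jw_j\big(\cL_0(\Box_jV_a)-1\big)+K\sum_j|V_a|_{3,j}^2
\]
satisfies
\begin{equation}
\mathcal E(a)\leq T(a)-\frac1R\sum_{z\in Z(a)}G_z(\nu,s)+CR^{n-3},
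\label{total}
\end{equation}
where $(\nu,s)$ is determined from $z$ and $a$ by (\ref{polar}).

\medskip\noindent\emph{Step 3. The choice of the center.}
For large $R$, at least $(L/22K)^n$ points $z\in Z$ satisfy $B(z,2R)\subset Q$. For each of them, polar coordinates and Lemma \ref{gain} give
\[
\int_{\{a\in Q\,:\,z\in Z(a)\}}G_z\,da=\int_\Gamma\int_{-2K}^{2K}G_z(\nu,s)(R+s)^{n-1}ds\,d\nu\geq c_1\Big(\frac R2\Big)^{n-1}.
\]
The other points $z$ give nonnegative integrals. Together with (\ref{cost}), this shows that the mean over $Q$ of the right hand side of (\ref{total}) is at most $-2c_2R^{n-2}+CR^{n-3}$, for some $c_2>0$. We now fix $R$ so large that the previous steps are valid and $C/R\leq c_2$. Then there is $a\in Q$ such that
\[
\mathcal E(a)\leq-c_2R^{n-2}.
\]

\medskip\noindent\emph{Step 4. Conclusion.}
We return to the original scale. The domain $\Omega$ contains $(1+o(1))|\Omega|(2L\varepsilon)^{-n}$ disjoint open cubes of side $2L\varepsilon$. In each of them we use the rescaled map $V_a$ given by Step 3, and elsewhere we put $u_\varepsilon=A_0x$.

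Each modification is supported at a distance at least $(L/2-2R)\varepsilon>2K\varepsilon$ from the boundary of its cube. Hence $u_\varepsilon$ is admissible, and no ball $B(q_j,K\varepsilon)$ meets two modifications. Moreover $|u_\varepsilon-A_0x|\leq CR\varepsilon$. Adding the contributions of the cubes, we find
\[
\cA_\varepsilon(u_\varepsilon)+\cS_\varepsilon(u_\varepsilon)\leq\sum_jw_j-(1+o(1))\frac{c_2R^{n-2}}{(2L)^n}\,|\Omega|.
\]
This proves (\ref{gap}) with $\kappa=c_2R^{n-2}(2L)^{-n}$.
\end{proof}

Since $u_\varepsilon$ converges uniformly, the lower bound required for $\Gamma$-convergence to $\cA$ fails as well. The failure persists for a smooth lagrangian with a unique minimizer, which now depends on $K$.

\begin{corollary}
Let $n,d\geq2$ and $K\geq1$. There is a coercive quasiconvex lagrangian $\cL\in C^\infty(\R^{d\times n})$ of quadratic growth with the following properties.
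\begin{enumerate}
\item[(a)] The map $A_0x$ is the unique minimizer of $\cA$ in $A_0x+H^1_0(\Omega,\R^d)$.
\item[(b)] Every scheme of the class $\cO_{K,\eta_0}$ satisfies $\limsup m_\varepsilon(\cL,A_0)<|\Omega|\,\cL(A_0)$.
\item[(c)] For such a scheme, if $\cA_\varepsilon(v_\varepsilon)\leq m_\varepsilon(\cL,A_0)+o(1)$, then
\[
\liminf_{\varepsilon\to0}\sum_jw_j|\Box_jv_\varepsilon-A_0|^2>0.
\]
\end{enumerate}
\end{corollary}

\begin{proof}
Let $\cL(F)=(\cL_0*\rho_\delta)(F)+\delta|F|^2$, where $\rho_\delta$ is a nonnegative mollifier supported in $B(0,\delta)$. An average of translates of $\cL_0$ is quasiconvex. By density, $\cA(A_0x+\varphi)\geq\cA(A_0x)+\delta\int|\nabla\varphi|^2$ for all $\varphi\in H^1_0$, which gives $(a)$. On the ball $|F|\leq10$ we have $|\cL-\cL_0|\leq C\delta$, so (\ref{gap}) gives $(b)$ when $\delta$ is small compared with $\kappa$. Finally, $|\cL(F)-\cL(A_0)|\leq C(|F-A_0|+|F-A_0|^2)$. If $(c)$ were false, the Cauchy-Schwarz inequality would give $\cA_\varepsilon(v_\varepsilon)\to|\Omega|\,\cL(A_0)$ along a subsequence, contrary to $(b)$.
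\end{proof}

\begin{corollary}
Let $n,d\geq2$. Consider the Lagrange elements $P_k$ on quasi-uniform simplicial meshes and $Q_k$ on uniform grids, $k\geq1$, with a fixed positive quadrature rule which is exact on affine functions and has interior nodes. Among them, $P_1$ is the only one which converges on affine data for all quasiconvex lagrangians.
\end{corollary}

\begin{proof}
Use Remark \ref{P1} for $P_1$, Proposition \ref{Q1} for $Q_1$, and Remark \ref{examples} with Theorem \ref{main} for $k\geq2$.
\end{proof}

\begin{remark}\rm
The barrier is specific to quasiconvexity. Take $P_k$ with a positive rule which is exact in degree $(k-1)\min(n,d)$. All the minors of $\nabla I_\varepsilon u$ are then integrated exactly, and Jensen's inequality gives $m_\varepsilon(\cL,A)=|\Omega|\,\cL(A)$ for every polyconvex $\cL$. The same equality holds for quasiconvex quadratic forms, which are integrated exactly. If one allows $\min(n,d)=1$, quasiconvexity reduces to convexity and Jensen's inequality applies again. So the condition $n,d\geq2$ cannot be removed.
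\end{remark}

\begin{remark}\rm
The bound on the number of nodes in (H1) cannot be removed either. Divide each element of a $P_k$ mesh into pieces of diameter at most $\rho\varepsilon$, and put in each piece one node weighted by its volume. The inverse inequalities \cite{Cia} and the coercivity of $\cL_0$ give
\[
|\cA_\varepsilon(u)-\cA(I_\varepsilon u)|\leq C\rho\,\big(1+\cA(I_\varepsilon u)\big).
\]
Convergence for $\cL_0$ is therefore restored if $\rho$ tends to $0$ with $\varepsilon$, at the price of an unbounded number of evaluations of the lagrangian per element.
\end{remark}

\begin{remark}\rm
The constant $\kappa$ given by the proof is very small, and we make no claim about the size of the gap in practical computations. The lagrangian $\cL_0$ is not frame indifferent. Our hypotheses exclude strongly graded meshes, and schemes which discretize the components of $u$ in different ways. Finally, Theorem \ref{single} and Proposition \ref{Q1} show that first order is not sufficient for convergence. We do not know an explicit description of all the convergent schemes of first order.
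\end{remark}

\begin{thebibliography}{99}

\bibitem{AC} R. Alicandro, M. Cicalese, A general integral representation result for continuum limits of discrete energies with superlinear growth, SIAM J. Math. Anal. 36 (2004) 1--37.

\bibitem{AF} K. Astala, D. Faraco, Quasiregular mappings and Young measures, Proc. Roy. Soc. Edinburgh Sect. A 132 (2002) 1045--1056.

\bibitem{Bra} A. Braides, A game of scales, arXiv:2611.01142 (2026).

\bibitem{BO} A. Buffa, C. Ortner, Compact embeddings of broken Sobolev spaces and applications, IMA J. Numer. Anal. 29 (2009) 827--855.

\bibitem{Cia} P. G. Ciarlet, The Finite Element Method for Elliptic Problems, North-Holland, 1978.

\bibitem{CDKM} S. Conti, G. Dolzmann, B. Kirchheim, S. M\"uller, Sufficient conditions for the validity of the Cauchy-Born rule close to $SO(n)$, J. Eur. Math. Soc. 8 (2006) 515--530.

\bibitem{Dac} B. Dacorogna, Direct Methods in the Calculus of Variations, second edition, Springer, 2008.

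\bibitem{DE} A. Douady, C. J. Earle, Conformally natural extension of homeomorphisms of the circle, Acta Math. 157 (1986) 23--48.

\bibitem{DEGGH} J. Droniou, R. Eymard, T. Gallou\"et, C. Guichard, R. Herbin, The Gradient Discretisation Method, Springer, 2018.

\bibitem{FT} G. Friesecke, F. Theil, Validity and failure of the Cauchy-Born hypothesis in a two-dimensional mass-spring lattice, J. Nonlinear Sci. 12 (2002) 445--478.

\bibitem{God} S. K. Godunov, A difference method for numerical calculation of discontinuous solutions of the equations of hydrodynamics, Mat. Sb. 47 (1959) 271--306.

\bibitem{GKMV} G. Grekas, K. Koumatos, C. Makridakis, A. Vikelis, Convergence of discontinuous Galerkin methods for quasiconvex and relaxed variational problems, preprint (2025).

\bibitem{GS} B. Gustafsson, M. Sakai, Properties of some balayage operators, with applications to quadrature domains and moving boundary problems, Nonlinear Anal. 22 (1994) 1221--1245.

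\bibitem{Mor} C. B. Morrey, Quasi-convexity and the lower semicontinuity of multiple integrals, Pacific J. Math. 2 (1952) 25--53.

\bibitem{RS} P. Ryckelynck, L. Smoch, Discrete calculus of variations for quadratic lagrangians, arXiv:1106.5349 (2011).

\bibitem{Sve} V. \v{S}ver\'ak, New examples of quasiconvex functions, Arch. Rational Mech. Anal. 119 (1992) 293--300.

\end{thebibliography}

\end{document}
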